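# Adapting Kernel Ridge Regression to Linear Structure under Gaussian Noise: The Exact Exponent of the Price and a Threshold for Domination

Claude

*Autonomous unpublished manuscript*

## Abstract

Can one estimator be as accurate as least squares on linear regression functions and nowhere worse than kernel ridge regression (KRR)? We study this question for in-sample risk, with fixed design, Gaussian noise of known variance $\sigma^2$, and a fixed regularization parameter $\lambda$. Let $\sigma^2D/n$ be the variance of KRR, $d$ the number of features, and $\mu_1$ the top kernel eigenvalue. When $d+\log(1+\mu_1/\lambda)=o(D)$, we prove that the smallest possible worst-case excess risk over KRR is $(\sigma^2/n)\exp\{-(1+o(1))J_0\}$. Here $J_0$ is the information gain minus half the degrees of freedom of the kernel with its linear part projected out. An explicit convex program gives the exponent for classes of nearly linear functions. When $d+\log(1+\mu_1/\lambda)=o(\sqrt D)$, the optimal trade-off between excess risk and accuracy on linear functions converges to the normal distribution function. Finally, for kernels of effective rank $o(D)$, we find the sharp signal size below which such an adaptive estimator can be strictly better than KRR.

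## 1 Introduction

Kernel ridge regression is a standard default in nonparametric regression, and a modification of it is most convincing when it can do no harm. Suppose that
$$Y_i=f^*(X_i)+\epsilon_i,\qquad i=1,\dots,n,$$
where $X_1,\dots,X_n\in\mathbb R^d$ are fixed and distinct, the $\epsilon_i$ are i.i.d. $N(0,\sigma^2)$, and $\sigma$ is known. The design matrix has rank $d$, with $1\le d<n$. Let $K$ be a positive semi-definite kernel with RKHS $\mathcal H_K$, and let $\|\cdot\|_n$ be the empirical norm. KRR minimizes $\|Y-g\|_n^2+\lambda\|g\|_K^2$ over $g\in\mathcal H_K$.

Bing and Wang (2026) observe that this penalty needlessly shrinks linear signals. They propose to solve
$$\min_{\alpha\in\mathbb R^d,\ g\in\mathcal H_K}\ \|Y-\langle\alpha,\cdot\rangle-g\|_n^2+\lambda'\|g\|_K^2. \tag{1}$$
For $\lambda'=\lambda$, their risk bound exceeds that of KRR by at most $\sigma^2d/n$. For $\lambda'\to\infty$, the risk on linear functions tends to $\sigma^2d/n$. These two guarantees require different values of $\lambda'$. We ask how close a single estimator can come to providing both, when exact risks are compared.

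Put $y=Y/\sigma$ and $\theta=(f^*(X_i)/\sigma)_{i\le n}$, so that $y=\theta+Z$ with $Z\sim N(0,I_n)$. We measure in-sample risk in units of $\sigma^2/n$ and write $R(\delta,\theta)=\mathbb E_\theta\|\delta(y)-\theta\|^2$. Let $\mathbb K=(K(X_i,X_j)/n)_{ij}$ have eigenvalues $\mu_1\ge\dots\ge\mu_n$. The KRR fit is $Sy$, where
$$S=\mathbb K(\mathbb K+\lambda I)^{-1},\qquad A=I-S,\qquad D=\operatorname{Tr}(S^2),\qquad \kappa=1+\mu_1/\lambda .$$
Its risk is $R_0(\theta)=D+\|A\theta\|^2$. The *price* of an estimator is its largest excess over this risk:
$$\operatorname{Price}(\delta)=\sup_{\theta\in\mathbb R^n}\{R(\delta,\theta)-R_0(\theta)\}.$$

Let $V$ be the column space of the design matrix, $P$ the projection onto $V$, and $Q=I-P$. Let $\nu_1\ge\dots\ge\nu_{n-d}$ be the eigenvalues of $Q\mathbb KQ$ on $V^\perp$. Least squares has the minimax risk $d$ on $V$. Our main result, Theorem 2, implies that when $d+\log\kappa=o(D)$,
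$$\inf\Big\{\operatorname{Price}(\delta):\ \sup_{\theta\in V}R(\delta,\theta)\le d+\frac1D\Big\}=e^{-(1+o(1))J_0}, \tag{2}$$
where
$$J_0=\frac12\sum_i\Big\{\log\Big(1+\frac{\nu_i}\lambda\Big)-\frac{\nu_i}{\nu_i+\lambda}\Big\}.$$
The exponent is unchanged if $d+1/D$ is relaxed to $3D/4$. Thus removing a quarter of the variance of KRR costs essentially as much as matching least squares. Theorem 2 also gives the exponent for matching (1) on classes where its oracle inequality promises a risk of at most $D/2$.

Two further results describe the boundary of what is possible.

- If $d+\log\kappa=o(\sqrt D)$ and the price is limited to $\exp\{-J_0-z\sqrt{D/2}\}$, the best worst-case risk on $V$ is $(\Phi(z)+o(1))D$ (Theorem 3).
- If $d+\log\kappa+\operatorname{Tr}(\mathbb K)/\mu_1=o(D)$, there is a sharp threshold $b_*=\sigma\sqrt{2\kappa J_0/n}$. Below it, an estimator can match least squares on $V$ and strictly beat KRR on the whole ball $\{\|f^*\|_n\le b\}$. Above it, none can (Theorem 4).

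For example, take the first-order periodic spline kernel, an equispaced design and $\lambda=n^{-2/3}$. The price is $\exp\{-(\pi/2+o(1))n^{1/3}\}$, and $b_*\to\sigma\sqrt\pi$.

The lower bounds use the fact that KRR is a posterior mean (Kimeldorf and Wahba, 1970). The main work is to show that this average-case obstruction can be met in the worst case. We start from a smoothed pretest estimator and add a uniformly tiny correction, obtained from a nonlinear Poisson equation. The correction replaces a pointwise bound on the excess risk by essentially its average under the prior.

Doing well on a submodel subject to a constraint elsewhere is a problem going back to Hodges and Lehmann (1952) and Bickel (1984). Brown and Low (1996) and Brown, Low and Zhao (1997) study the cost of superefficiency in nonparametric models. The usual constraint in that literature is on maximum risk, whereas ours is the entire risk function of KRR. Our construction builds on the unbiased risk estimate of Stein (1981) and on the diffusion that Brown (1971) associates with a Bayes estimator. The underlying test, of a linear model against a Gaussian process, is of the kind studied by Cox et al. (1988). The term information gain follows Srinivas et al. (2010).

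The closest upper bounds come from aggregation (Leung and Barron, 2006; Bellec, 2018; Bellec and Yang, 2019). Giving a competitor prior weight $p$ yields a price $O(p)$ and adds $O(\log(1/p))$ to the competitor's risk bound. For fixed $d$, these statements certify the parametric rate only at a constant price. Remark 4 shows that their proofs can yield $e^{-cD}$, which does not identify the exponent and can miss its order. Takhanov and Assylbekov (2026) give further risk bounds for KRR with unpenalized features.

*Notation.* The letters $c,C$ denote positive absolute constants, and $\Phi$ is the standard normal distribution function. Let $e_i\in V^\perp$ be orthonormal eigenvectors for the $\nu_i$. We write $y_i=\langle y,e_i\rangle$, $\theta_i=\langle\theta,e_i\rangle$ and $s_i=\nu_i/(\nu_i+\lambda)$. The prior for which $Sy$ is the posterior mean is $\Pi=N(0,\mathbb K/\lambda)$. The resulting law of $y$ is $M=N(0,A^{-1})$, and $M(F)=\int F\,dM$.

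## 2 Proposed Method

Fix $\lambda'\in[\lambda,\infty]$ and $\rho\ge0$. The fit of (1) is $Ty$, where
$$T=P+\sum_i t_ie_ie_i^\top,\qquad t_i=\frac{\nu_i}{\nu_i+\lambda'}.$$
We wish to match it on the functions whose approximation and bias term is small:
$$\inf_{\alpha,g}\big\{\|f^*-\langle\alpha,\cdot\rangle-g\|_n^2+\lambda'\|g\|_K^2\big\}\le\frac{\sigma^2\rho}{n}.$$
Evaluating the infimum shows that this class is
$$G=\Big\{\theta:\ \sum_i(1-t_i)\theta_i^2\le\rho\Big\}.$$
On $G$ we have $R(T,\theta)\le\rho+d+\sum_it_i^2$, which is the oracle inequality of Bing and Wang (2026, Theorem 2). The *linear case* is $\rho=0$, $\lambda'=\infty$, where $G=V$ and $T=P$.

**Measuring the evidence for $G$.** Define
$$J=\min\Big\{\frac12\sum_i(x_i-1-\log x_i):\ x_i=(1+\tau_i)(1-s_i),\ \tau_i\ge0,\ \sum_i(1-t_i)\tau_i\le\rho\Big\}. \tag{3}$$
This program selects a least favorable Gaussian prior for an ellipsoid, in the spirit of Pinsker (1980). In the linear case $J=J_0$. From now on $\tau_i,x_i$ denote the minimizer. Set
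$$w_i=\frac{1-x_i}{1+\tau_i},\qquad W=\sum_iw_ie_ie_i^\top,\qquad U=(PAP)^{-1/2}PA,$$
with the inverse taken on $V$, and let
$$\ell(y)=-\frac12\sum_i\log x_i-\frac12y^\top Wy,\qquad L(y)=\ell(y)+\frac14\|Uy\|^2-\frac d2\log2 .$$
The statistic $L$ is a log-likelihood ratio against $M$.

**Switching.** For a vector field $h$, put
$$\mathcal Dh=2\operatorname{div}h-2\langle h,Ay\rangle+\|h\|^2.$$
Stein's identity gives $R(Sy+h,\theta)-R_0(\theta)=\mathbb E_\theta\mathcal Dh$. Take $H(y)=(T-S)y$ and, for a threshold $a$,
$$\Omega=\Big\{y:\ L(y)>a,\ \ \mathcal DH(y)<-\tfrac1{16}\big(\|H(y)\|^2+D\big)\Big\}. \tag{4}$$
We pass from KRR to $Ty$ across a thin layer inside $\Omega$, using
$$\varphi(y)=\min\Big\{1,\ (\kappa D^3)^{-1/2}\big(e^{\sqrt D\,\operatorname{dist}(y,\Omega^c)/128}-1\big)\Big\}. \tag{5}$$

**Correcting.** The Ornstein–Uhlenbeck semigroup with invariant law $M$ is
$$O_tF(y)=\mathbb EF\big(e^{-tA}y+\Sigma_t^{1/2}Z\big),\qquad \Sigma_t=A^{-1}(I-e^{-2tA}).$$
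Define
$$\mathcal AF=\frac12\int_0^\infty\nabla O_tF\,dt,\qquad \omega=\frac1{8\kappa D^2}.$$
Let $v$ be the limit of the iteration $v\mapsto\mathcal A(\omega\mathbf 1_\Omega+\|v\|^2)$ started at zero. Lemma 1 shows that it converges. The proposed estimator is
$$\delta_a(y)=Sy+\varphi(y)^2H(y)+v(y). \tag{6}$$

**Remark 1 (A fixed choice of $\lambda'$ is not enough).** If $\lambda'=\lambda$, the risk of $Ty$ on $V$ is $d+\sum_is_i^2\ge D$, by eigenvalue interlacing. If $\lambda'>\lambda$ and $\nu_1>0$, its price is infinite. Indeed, $\theta=A^{-1}e_1$ satisfies $\|A\theta\|=1$ and $\|(I-T)\theta\|=(1+\nu_1/\lambda)/(1+\nu_1/\lambda')>1$, and $\theta$ can be scaled up.

## 3 Theoretical Analysis

Section 3.1 bounds the price of (6). Section 3.2 shows that the bound is optimal.

### 3.1 A guarantee for every regression function

The first theorem applies to a general competitor $Sy+H(y)$ and a general switching region. It places no restriction on $d$.

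**Theorem 1.** *Let $D\ge3$. Let $H$ be locally Lipschitz, with $H$ and its derivative of polynomial growth. Let $\Omega\ne\mathbb R^n$ be an open set on which $\mathcal DH\le-(\|H\|^2+D)/16$ almost everywhere. Define $\varphi$ and $v$ as in Section 2. Then*
$$\sup_y\|v(y)\|\le D^{-2},\qquad \operatorname{Price}(Sy+\varphi^2H+v)\le M(\Omega).$$
*In particular, $\operatorname{Price}(\delta_a)\le e^{-a}$.*

*Proof.* See Appendix A.2. ∎

The worst case over all regression functions is thus controlled by one probability, computed under the Gaussian process model of KRR.

**Remark 2 (Role of the correction).** Without $v$, the same proof bounds the price by $\omega$, which is only polynomially small. The correction is what produces the exponent in (2). We do not claim that it can be computed efficiently.

### 3.2 The price of adaptation

**Assumption 1.** $d+\log\kappa\le c_0D$, where $c_0$ is a sufficiently small absolute constant.

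**Assumption 2.** $\rho+d+\sum_it_i^2\le D/2$.

Assumption 1 places KRR in a nonparametric regime. Assumption 2 says that the oracle inequality for (1) promises a substantial gain on $G$. In the linear case it follows from Assumption 1.

**Theorem 2.** *Under Assumptions 1 and 2, $J\ge D/100$ and the following hold.*

*(a) Every estimator with $\sup_{\theta\in G}R(\delta,\theta)\le3D/4$ satisfies*
$$\operatorname{Price}(\delta)\ge\exp\{-J-C(d+\sqrt D)\}.$$

*(b) For $a=J-C(d+\log\kappa+\sqrt{D\log D})$,*
$$\operatorname{Price}(\delta_a)\le e^{-a},\qquad R(\delta_a,\theta)\le R(T,\theta)+\frac1D\quad\text{for all }\theta\in G.$$

*Proof.* See Appendix A.5. ∎

When $d+\log\kappa=o(D)$, both bounds equal $e^{-(1+o(1))J}$. The linear case gives (2). In general, part (b) retains the oracle inequality for (1) on $G$ with leading constant one.

In the linear case we can also describe the transition between (a) and (b). Put
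$$R^*(\varepsilon)=\inf\Big\{\sup_{\theta\in V}R(\delta,\theta):\ \operatorname{Price}(\delta)\le\varepsilon\Big\}.$$

**Theorem 3.** *Consider a sequence of problems with $d+\log\kappa=o(\sqrt D)$. If*
$$\frac{\log(1/\varepsilon)-J_0}{\sqrt{D/2}}\to z\in\mathbb R,$$
*then $R^*(\varepsilon)/D\to\Phi(z)$. The limit is attained by $\delta_a$ in the linear case with $a=\log(1/\varepsilon)$.*

*Proof.* See Appendix A.6. ∎

**Remark 3 (Connection with testing).** The quantities $J_0$ and $\frac12\sum_is_i^2\sim D/2$ are the null mean and variance of the log-likelihood ratio for testing the linear model against $M$ from the residuals $Qy$. The curve in Theorem 3 is therefore the second-order error curve of this test, of the type found by Strassen (1962). The price plays the role of the type II error. The retained fraction of the KRR variance plays the role of the type I error.

**Remark 4 (Comparison with $Q$-aggregation).** Let $T_1,\dots,T_m$ be symmetric matrices with spectra in $[0,1]$. Fix $k$ and put $B_j=T_j-T_k$. By Bellec and Yang (2019, Lemma 5.1), the loss of their $Q$-aggregate exceeds that of $T_ky$ by at most
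$$\max_j\big\{2Z^\top B_jy-2\operatorname{Tr}(B_j)-\tfrac12\|B_jy\|^2\big\}.$$
The $k$th term is zero. By (7) below, the $j$th term exceeds $t\ge0$ with probability at most $Ce^{-c(\|B_j\|_F^2+t)}$. The excess risk is thus at most $C\sum_{j\ne k}e^{-c\|B_j\|_F^2}$. Applied to $\{P,S\}$ under Assumption 1, this gives a price $Ce^{-cD}$. It also applies to a well-separated grid of values of $\lambda$. Section 5.2 shows that the optimal exponent can be of larger order than $D$.

## 4 Strict Domination on Bounded Sets

Theorem 2(a) rules out a zero price on $\mathbb R^n$. If the signal is bounded, the correction can move all of the excess risk outside the parameter set. The next theorem determines when this is possible. Define
$$b_*=\sigma\sqrt{2\kappa J/n}.$$

**Theorem 4.** *Consider a sequence of problems satisfying Assumption 2 and*
$$d+\log\kappa+\operatorname{Tr}(\mathbb K)/\mu_1=o(D).$$
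*Fix $\eta\in(0,1)$. The following hold eventually.*

*(a) Some estimator satisfies $R(\delta,\theta)<R_0(\theta)$ whenever $\|f^*\|_n\le(1-\eta)b_*$, satisfies $R(\delta,\theta)\le R(T,\theta)+1/D$ on all of $G$, and has price at most $D^{-2}$.*

*(b) If an estimator satisfies $R(\delta,\theta)\le R_0(\theta)$ whenever $\|f^*\|_n\le(1+\eta)b_*$, then its risk exceeds $3D/4$ at some point of $G$ in that ball.*

*Proof.* See Appendix B. ∎

## 5 Examples

We consider the linear case. By interlacing, replacing the $\nu_i$ by the $\mu_i$ changes $J_0$ by at most $(d/2)\log\kappa$.

### 5.1 Spline kernel

Let $d=1$, $X_i=i/n$ and $K(x,x')=1+\sum_{k\ne0}|k|^{-2q}e^{2\pi\mathrm ik(x-x')}$, with $q>1/2$. For $0<|k|\le n/2$, the eigenvalue of $\mathbb K$ at frequency $k$ is $|k|^{-2q}+O(n^{-2q})$. Suppose $\lambda\to0$ and $n\lambda^{1/(2q)}\to\infty$. With $s(x)=1/(1+x^{2q})$,
$$D\sim2\lambda^{-1/(2q)}\int_0^\infty s^2\,dx,\qquad J_0\sim\lambda^{-1/(2q)}\int_0^\infty\{-\log(1-s)-s\}\,dx .$$
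Integration by parts turns the second integral into $2q\int_0^\infty s^2\,dx$. Hence $J_0\sim qD$, and Theorems 2–4 all apply.

At the usual choice $\lambda\asymp n^{-2q/(2q+1)}$, the exponent has order $n^{1/(2q+1)}$ and $b_*$ has order $\sigma$. For $q=1$ and $\lambda=n^{-2/3}$, we get $J_0\sim(\pi/2)n^{1/3}$ and $b_*\to\sigma\sqrt\pi$.

### 5.2 Rapidly decaying eigenvalues

Suppose that $\mu_i=\exp(-i^{1/p})$ with $p>1$, the type of decay associated with multivariate Gaussian kernels. Let $d$ be fixed, $\lambda\to0$ and $\log^p(1/\lambda)=o(n)$. Then
$$D\sim\log^p(1/\lambda),\qquad J_0\sim\frac{\log^{p+1}(1/\lambda)}{2(p+1)}.$$
Theorem 2 applies, and $J_0/D\to\infty$.

## Appendix

We use three standard facts. First, let $\Gamma$ be a matrix, $b$ a vector and $t>0$. By the Hanson–Wright inequality (Rudelson and Vershynin, 2013) and Gaussian concentration, with probability at least $1-Ce^{-t}$,
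$$\begin{aligned}|\langle b,Z\rangle+Z^\top\Gamma Z-\operatorname{Tr}\Gamma|&\le C\big\{(\|b\|+\|\Gamma\|_F)\sqrt t+\|\Gamma\|_{\rm op}t\big\},\\ \|\Gamma Z\|&\le\|\Gamma\|_F+\|\Gamma\|_{\rm op}\sqrt{2t}.\end{aligned} \tag{7}$$
Second, because $Sy$ is the posterior mean under $\Pi$,
$$\int\{R(\delta,\theta)-R_0(\theta)\}\,d\Pi(\theta)=\mathbb E_M\|\delta(y)-Sy\|^2. \tag{8}$$
Third, since $Sy-\theta=SZ-A\theta$,
$$\operatorname{Var}_\theta\big(\|Sy-\theta\|^2\big)=2\operatorname{Tr}(S^4)+4\|SA\theta\|^2\le4R_0(\theta). \tag{9}$$

## A Main proofs for Section 3

### A.1 The correction and the evidence statistic

**Lemma 1.** *Let $F$ be measurable with $\kappa\|F\|_\infty\le1/8$. The iteration $v\mapsto\mathcal A(F+\|v\|^2)$, started at zero, converges uniformly. Its limit satisfies*
$$\|v\|_\infty\le2\sqrt\kappa\|F\|_\infty,\qquad M(\|v\|^2)\le2\kappa M(F^2),$$
*and, as tempered distributions,*
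$$\mathcal Dv=M(F)+M(\|v\|^2)-F. \tag{10}$$

*Proof.* For bounded measurable $F_1$, differentiating the Gaussian density gives
$$\nabla O_tF_1(y)=e^{-tA}\Sigma_t^{-1/2}\,\mathbb E\big[ZF_1(e^{-tA}y+\Sigma_t^{1/2}Z)\big].$$
By Bessel's inequality, the expectation has norm at most $(O_tF_1^2)^{1/2}(y)$. The eigenvalues of $A$ are at least $1/\kappa$, and $x\mapsto x/(e^{2tx}-1)$ is decreasing. Therefore
$$\|\nabla O_tF_1\|\le\{\kappa(e^{2t/\kappa}-1)\}^{-1/2}(O_tF_1^2)^{1/2}.$$
The first factor integrates to $\pi\sqrt\kappa/2$. Since $M$ is invariant,
$$\|\mathcal AF_1\|_\infty\le\sqrt\kappa\|F_1\|_\infty,\qquad\|\mathcal AF_1\|_{L^2(M)}\le\sqrt\kappa\|F_1\|_{L^2(M)}. \tag{11}$$

For $t>0$ we have $\partial_tO_tF_1=\operatorname{div}\nabla O_tF_1-\langle\nabla O_tF_1,Ay\rangle$. Integrate over $[1/N,N]$. As $N\to\infty$, $O_NF_1\to M(F_1)$ pointwise and $O_{1/N}F_1\to F_1$ in $L^2(M)$. Both sequences are uniformly bounded, and the integrated gradients converge uniformly. Hence, as tempered distributions,
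$$2\operatorname{div}\mathcal AF_1-2\langle\mathcal AF_1,Ay\rangle=M(F_1)-F_1. \tag{12}$$

Put $\beta=2\sqrt\kappa\|F\|_\infty$. Then $\beta^2\le\|F\|_\infty$ and $\sqrt\kappa\beta\le1/4$. By (11), the iteration maps $\{\|v\|_\infty\le\beta\}$ into itself and has Lipschitz constant at most $2\sqrt\kappa\beta\le1/2$. Its fixed point satisfies (10), by (12) with $F_1=F+\|v\|^2$. Finally, (11) gives
$$\|v\|_{L^2(M)}\le\sqrt\kappa\|F\|_{L^2(M)}+\tfrac14\|v\|_{L^2(M)},$$
which implies the remaining bound. ∎

**Lemma 2.**

*(i) Under $M$, $Uy$ is standard Gaussian on $V$, $y_i\sim N(0,1/(1-s_i))$, and these variables are all independent. Moreover $\|U\|_{\rm op}\le1$ and $M(e^L)=1$.*

*(ii) $D-d\le\sum_is_i^2\le D$, $\ 0\le w_i\le1-x_i\le s_i$, and $\tau_i\le\nu_i/\lambda$.*

*(iii) For $\theta\in G$,*
$$\mathbb E_\theta\ell\ge J,\qquad\|W\theta\|^2\le D,\qquad R_0(\theta)\le D+\rho+\|U\theta\|^2.$$

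*(iv) Under Assumptions 1 and 2, $J\ge D/100$.*

*Proof.* (i) The distributional claims follow from
$$UA^{-1}U^\top=P,\qquad UA^{-1}Q=0,\qquad QA^{-1}Q=Q+Q\mathbb KQ/\lambda.$$
The bound on $U$ follows from $A^2\preceq A$. The function $e^\ell$ is the density of $\bigotimes_iN(0,1+\tau_i)$ relative to the $M$-law of $(y_i)$. Since $\mathbb Ee^{\chi_d^2/4}=2^{d/2}$, we get $M(e^L)=1$.

(ii) The first claim follows from $\mu_{i+d}\le\nu_i\le\mu_i$. If $x_i>1$, decreasing $\tau_i$ would improve (3). Hence $1-s_i\le x_i\le1$, which gives the other claims.

(iii) The derivative of the objective in (3) with respect to $\tau_i$ is $-w_i/2$. For $\theta\in G$ the vector $(\theta_i^2)$ is feasible, so optimality gives $\sum_iw_i\theta_i^2\le\sum_iw_i\tau_i$. Consequently
$$\mathbb E_\theta\ell=J+\tfrac12\sum_iw_i(\tau_i-\theta_i^2)\ge J.$$
Using $\tau_i/(1+\tau_i)=s_i-w_i$, we also have
$$\|W\theta\|^2\le\sum_iw_i\tau_i=\sum_i(1-x_i)(s_i-w_i)\le D.$$
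By (i), the map $y\mapsto(Uy,(\sqrt{1-s_i}\,y_i)_i)$ standardizes $M$. Thus
$$\|A\theta\|^2\le\theta^\top A\theta=\|U\theta\|^2+\sum_i(1-s_i)\theta_i^2\le\|U\theta\|^2+\rho,$$
where the last step uses $s_i\ge t_i$.

(iv) Since $\tau/(1+\tau)=\min_t\{t^2+(1-t)^2\tau\}$,
$$\sum_i(s_i-w_i)^2\le\sum_i\frac{\tau_i}{1+\tau_i}\le\sum_it_i^2+\rho\le\frac D2.$$
Hence $(\sum_iw_i^2)^{1/2}\ge\sqrt{D-d}-\sqrt{D/2}\ge\sqrt D/5$. Now use $J\ge\frac14\sum_i(1-x_i)^2\ge\frac14\sum_iw_i^2$. ∎

### A.2 Proof of Theorem 1

We prove a more general inequality, which is also used in Appendix B. Let $F$ be measurable with $|F|\le\omega$, and let $v$ be given by Lemma 1. Then $\|v\|_\infty\le D^{-2}/4$. We claim that $\delta=Sy+\varphi^2H+v$ satisfies
$$R(\delta,\theta)-R_0(\theta)\le\mathbb E_\theta[\omega\mathbf 1_\Omega-F]+M(F)+2\kappa M(F^2). \tag{13}$$

Expanding the definition of $\mathcal D$ gives
$$\mathcal D(\varphi^2H+v)-\mathcal Dv=\varphi^2\mathcal DH-\varphi^2(1-\varphi^2)\|H\|^2+4\varphi\langle\nabla\varphi,H\rangle+2\varphi^2\langle H,v\rangle. \tag{14}$$
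The last two terms sum to at most
$$\tfrac1{16}\varphi^2\|H\|^2+128\|\nabla\varphi\|^2+32\varphi^2\|v\|^2.$$
The distance function is 1-Lipschitz, so (5) gives, almost everywhere,
$$\|\nabla\varphi\|\le\frac{\sqrt D}{128}\big\{\varphi+(\kappa D^3)^{-1/2}\big\}\mathbf 1_\Omega .$$
Since $\varphi$ vanishes outside $\Omega$, the hypothesis on $\mathcal DH$ bounds (14) by
$$\varphi^2\Big(-\frac D{16}+\frac D{64}+32\|v\|^2\Big)+\frac{\mathbf 1_\Omega}{64\kappa D^2}\le\omega\mathbf 1_\Omega .$$
Add (10) and integrate against the density of $N(\theta,I)$. This density is a Schwartz function, so Stein's identity holds with the distributional divergence of $v$. This proves (13).

For $F=\omega\mathbf 1_\Omega$, the right side of (13) is at most $2\omega M(\Omega)\le M(\Omega)$. For the region (4), Lemma 2(i) and Markov's inequality give $M(\Omega)\le e^{-a}$. That region is not all of $\mathbb R^n$, because $M(\mathcal DH)=M(\|H\|^2)\ge0$. ∎

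### A.3 Risk on the target class

**Lemma 3.** *Suppose Assumptions 1 and 2 hold. Let $\delta=Sy+\varphi^2H+v$, with $H$ and $\varphi$ as in Section 2 and any $v$ satisfying $\|v\|_\infty\le D^{-2}$. For $\theta\in G$, write $R_0=R_0(\theta)$, $u=\|U\theta\|^2$ and $p=\mathbb P_\theta(\varphi<1)$. Then*
$$R(\delta,\theta)^{1/2}\le\big\{R(T,\theta)+R_0p+2\sqrt{R_0p}\big\}^{1/2}+D^{-2}, \tag{15}$$
$$p\le\mathbb P(\xi+\zeta\ge J-a+u/8)+Ce^{-cR_0}. \tag{16}$$
*Here $\xi=\langle W\theta,Z\rangle+\frac12(Z^\top WZ-\operatorname{Tr}W)$, and $\zeta\ge0$ does not depend on $\theta$. With probability at least $1-Ce^{-t}$,*
$$\xi\le C(\sqrt{Dt}+t),\qquad\zeta\le C\{d+\log(\kappa D)+t\}. \tag{17}$$

*Proof.* By convexity,
$$\|\delta-v-\theta\|^2\le\|Ty-\theta\|^2+\|Sy-\theta\|^2\mathbf 1\{\varphi<1\}.$$
Then (9), the Cauchy–Schwarz inequality and the triangle inequality give (15).

Let $r=128D^{-1/2}\log(1+\sqrt{\kappa D^3})$. We have $\varphi(y)=1$ whenever the closed ball of radius $r$ about $y$ lies in $\Omega$. Assumption 1 gives $r\le\sqrt D/200$. We check the two conditions in (4) on this ball.

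For the first condition, let $\|e\|\le r$. Lemma 2 gives
$$\ell(y+e)\ge J-\xi-r(\sqrt D+\|WZ\|)-r^2/2,$$
$$\tfrac14\|U(y+e)\|^2\ge u/8-\tfrac12\|UZ\|^2-r^2/2.$$
Thus $L(y+e)\ge J+u/8-\xi-\zeta$, where
$$\zeta=r\sqrt D+r\|WZ\|+r^2+\tfrac12\|UZ\|^2+d/2.$$
The bounds (17) follow from (7), because $\|W\|_F^2\le D$, $\|W\theta\|^2\le D$, $\|U\|_F^2\le d$ and $r^2\le r\sqrt D\le C\log(\kappa D)$.

For the second condition, put $B=T-S$ and $\Psi=\mathcal DH+(\|H\|^2+D)/16$. Then $\Psi(y)=y^\top\Gamma y+\text{const}$, where
$$\Gamma=(I-T)^2-A^2+B^2/16.$$
Assumption 2 gives $R(T,\theta)\le R_0/2$, and hence
$$\|B\|_F^2+\|B\theta\|^2=\mathbb E_\theta\|H\|^2\le3R_0.$$
It follows that
$$\mathbb E_\theta\Psi\le-R_0/2+4R_0/16=-R_0/4.$$
Since $I-T=A-B$, we have $\|\Gamma\|_F\le3\|B\|_F\le6\sqrt{R_0}$. Also $\|\Gamma\|_{\rm op}\le2$ and
$$\|\Gamma\theta\|\le\|(I-T)\theta\|+\|A\theta\|+\|B\theta\|/16\le3\sqrt{R_0}.$$
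By (7), with probability at least $1-Ce^{-cR_0}$ we have $\Psi(y)\le-R_0/8$ and $\|\Gamma y\|\le10\sqrt{R_0}$. On this event, for every $\|e\|\le r$,
$$\Psi(y+e)\le-R_0/8+20r\sqrt{R_0}+2r^2<0.$$
This proves (16). ∎

### A.4 A converse inequality

Let $\pi$ be the prior under which $U\theta$ is standard Gaussian on $V$ and $\theta_i\sim N(0,\tau_i)$, all independently. These coordinates determine $\theta$. Write $\mathbb P_\pi$ for the joint law of $(\theta,y)$.

**Lemma 4.** *We have $\pi(G)\ge1/60$. Suppose that $D\ge1$ and $\mathbb E_M\|\delta-Sy\|^2\le\varepsilon$, and put*
$$\mathcal E=\{\ell(y)+\tfrac12\|Uy\|^2\le\log(1/\varepsilon)\}.$$
*For every Borel set $\Theta$ with $\pi(\Theta)\ge1/100$,*
$$\sup_{\theta\in\Theta}R(\delta,\theta)\ge D\Big\{1-\frac{\mathbb P_\pi(\mathcal E^c)}{\pi(\Theta)}-CD^{-1/3}\Big\}. \tag{18}$$
*Under Assumption 1, the right side exceeds $3D/4$ if $\log(1/\varepsilon)\ge J+C(d+\sqrt D)$.*

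*Proof.* The variable $X=\sum_i(1-t_i)(\theta_i^2-\tau_i)$ is centered and satisfies $\mathbb EX^4\le15(\mathbb EX^2)^2$. Hölder's inequality gives
$$\mathbb EX_-=\tfrac12\mathbb E|X|\ge(\mathbb EX^2/60)^{1/2}.$$
By Cauchy–Schwarz, $\pi(G)\ge\pi(X\le0)\ge1/60$.

Under $\mathbb P_\pi$, the density of $Qy$ relative to its $M$-law is $e^\ell$. Given $(Q\theta,Z)$, the vector $Uy$ is Gaussian with identity covariance. Its conditional density given $Qy$ is therefore at most $(2\pi)^{-d/2}$. By Lemma 2(i), the density of $y$ relative to $M$ is at most $\exp(\ell+\|Uy\|^2/2)$. Hence
$$\mathbb E_\pi\big[\|\delta-Sy\|^2\mathbf 1_{\mathcal E}\big]\le1.$$

By (9) and Chebyshev's inequality, for every $\theta$,
$$\mathbb P_\theta\{\|Sy-\theta\|^2<(1-D^{-1/3})D\}\le4D^{-1/3}.$$
Let $m=\mathbb P_\pi(\theta\in\Theta,\ y\in\mathcal E)$. The triangle inequality in $L^2$, restricted to this event, gives
$$\Big\{\pi(\Theta)\sup_\Theta R(\delta,\cdot)\Big\}^{1/2}\ge\{D(m-5D^{-1/3})_+\}^{1/2}-1.$$
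Since $m\ge\pi(\Theta)-\mathbb P_\pi(\mathcal E^c)$, inequality (18) follows.

Finally, under $\mathbb P_\pi$,
$$\ell=J-\tfrac12\sum_i(1-x_i)(N_i^2-1),\qquad\mathbb E_\pi\|Uy\|^2\le2d, \tag{19}$$
where the $N_i$ are independent standard normal variables. In particular $\operatorname{Var}(\ell)\le D/2$. For $C$ large enough, Chebyshev's and Markov's inequalities give $\mathbb P_\pi(\mathcal E^c)\le1/1000$. Since $D\ge1/c_0$, the last claim follows. ∎

### A.5 Proof of Theorem 2

The bound on $J$ is Lemma 2(iv). By (8), $\mathbb E_M\|\delta-Sy\|^2\le\operatorname{Price}(\delta)$. Part (a) therefore follows from Lemma 4 with $\Theta=G$.

In part (b), Theorem 1 bounds the price. For $\theta\in G$, apply (17) with
$$t=5\log D+c'\min(u^2/D,u).$$
If $c'$ is a small enough absolute constant, then with probability at least $1-Ce^{-t}$,
$$\xi+\zeta\le C(d+\log\kappa+\sqrt{D\log D})+u/8.$$
Choose the constant in $a$ larger than this one. Since $D\le R_0\le2D+u$, inequality (16) gives
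$$R_0p\le C(2D+u)e^{-t}+CR_0e^{-cR_0}\le CD^{-4}.$$
By (15) and $R(T,\theta)\le D/2$,
$$R(\delta_a,\theta)\le R(T,\theta)+CD^{-3/2}\le R(T,\theta)+1/D.\qquad∎$$

### A.6 Proof of Theorem 3

In the linear case, $\tau_i=0$, $w_i=1-x_i=s_i$ and $\pi(V)=1$. Since $s_i\le1$ and $\sum_is_i^2\sim D\to\infty$, Lyapunov's theorem gives
$$\frac{\frac12\sum_is_i(N_i^2-1)}{\sqrt{D/2}}\Rightarrow N(0,1). \tag{20}$$

For the lower bound, (19), (20) and $d=o(\sqrt D)$ imply $\mathbb P_\pi(\mathcal E)\to\Phi(z)$. Then (8) and (18), with $\Theta=V$, give $\liminf R^*(\varepsilon)/D\ge\Phi(z)$.

For the upper bound, take $a=\log(1/\varepsilon)$, so that $\operatorname{Price}(\delta_a)\le\varepsilon$. For $\theta\in V$ we have $W\theta=0$. Thus $\xi$ has the law of the numerator in (20), and $\zeta=o_P(\sqrt D)$ by (17). Neither depends on $\theta$. There are two cases.

- If $u\le D^{3/4}$, then $R_0=(1+o(1))D$ by Lemma 2(iii). Inequality (16) gives $p\le\Phi(z)+o(1)$, uniformly in $\theta$.
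- If $u>D^{3/4}$, then eventually $J_0-a+u/8\ge u/9$. Apply (17) with $t=c'\min(u^2/D,u)\ge c'\sqrt D$. Inequality (16) then gives $R_0p\to0$, uniformly in $\theta$.

Since $R(T,\theta)=d=o(D)$, inequality (15) yields $\sup_VR(\delta_a,\cdot)\le(\Phi(z)+o(1))D$. ∎

## B Proof of Theorem 4

In the units of $\theta$, the critical radius is $\bar b=\sqrt{2\kappa J}$. Since $J\ge D/100$, the hypotheses imply
$$\operatorname{Tr}(\mathbb K)/\lambda+d\kappa=o(\bar b^2). \tag{21}$$
They also imply $\kappa\to\infty$, because $D\le\operatorname{Tr}(\mathbb K)/\lambda\le\kappa\operatorname{Tr}(\mathbb K)/\mu_1$.

**(a)** Take $a$ as in Theorem 2(b), so that $M(\Omega)\le e^{-(1-o(1))J}$. Let $y_*$ be the coordinate of $y$ along a top unit eigenvector of $\mathbb K$, and put
$$E=\{y_*>(1-\eta/2)\bar b\}.$$
Under $M$, $y_*\sim N(0,\kappa)$. Hence
$$M(E)=\exp\{-((1-\eta/2)^2+o(1))J\},\qquad M(\Omega)=o(M(E)).$$
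For $\|\theta\|\le(1-\eta)\bar b$, we have $\mathbb P_\theta(E)\le e^{-\eta^2\kappa J/4}=o(M(E))$.

Construct the correction from $F=\omega(\mathbf 1_\Omega-\mathbf 1_E)$. Inequality (13) gives
$$R(\delta,\theta)-R_0(\theta)\le\omega\big\{\mathbb P_\theta(E)+2M(\Omega)-\tfrac12M(E)\big\}.$$
The right side is eventually negative throughout the ball, and it is at most $3\omega\le D^{-2}$ everywhere. The risk bound on $G$ in Appendix A.5 uses only $\|v\|_\infty\le D^{-2}$, so it continues to hold.

**(b)** Put $b=(1+\eta)\bar b$. Projecting $\delta$ onto $\{\|\theta\|\le b\}$ does not increase its risk on that ball, so we may assume $\|\delta\|\le b$. Outside the ball its risk is then at most $4\|\theta\|^2$.

The covariance of $\Pi$ has operator norm at most $\kappa$. By (7) and (21), there is $\kappa'=(1+o(1))\kappa$ such that $\Pi(\|\theta\|^2>x)\le e^{-x/(2\kappa')}$ for all $x\ge b^2$. Therefore (8) gives
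$$\begin{aligned}\mathbb E_M\|\delta-Sy\|^2&\le4\,\mathbb E_\Pi\big[\|\theta\|^2\mathbf 1\{\|\theta\|>b\}\big]\\&\le4(b^2+2\kappa')e^{-b^2/(2\kappa')}=\exp\{-((1+\eta)^2+o(1))J\}.\end{aligned} \tag{22}$$

Comparing variances in the coordinates of Lemma 2(i) shows that $\operatorname{Cov}_\pi(\theta)\preceq A^{-1}$. Thus $\mathbb E_\pi\|P\theta\|^2\le d\kappa$. Also $\mathbb E_\pi\|Q\theta\|^2=\sum_i\tau_i\le\operatorname{Tr}(\mathbb K)/\lambda$. By (21), $\pi(\|\theta\|>b)\to0$.

The set $\Theta=G\cap\{\|\theta\|\le b\}$ therefore eventually has $\pi(\Theta)\ge1/100$. Since $d+\sqrt D=o(J)$, Lemma 4 and (22) give $\sup_\Theta R(\delta,\cdot)>3D/4$. ∎
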